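# A Short Proof of the Zabinsky–Smith Bound for Pure Adaptive Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Pure adaptive search draws each new point uniformly from the feasible points that are no worse than the current one. Suppose that the feasible region is a convex body in $\mathbf{R}^n$ of diameter at most $d$, and that the objective is $k$-Lipschitz with no flat spots. Zabinsky and Smith proved that the expected number of iterations needed to come within $\varepsilon$ of the minimum is then at most $1+n\ln(kd/\varepsilon)$, for every positive $\varepsilon$ up to the range of the objective. We give a short, self-contained proof. The density of a run is a symmetric function of its unsuccessful points, so a single integral gives the distribution of its length. No record process, Poisson process or transformation of the iterates is needed.

**Key Words:** Random search, pure adaptive search, global optimization, Lipschitz condition.

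## 1 Introduction

In this paper, we give a short proof of the main theorem of Zabinsky and Smith [15, Theorem 5.3]. The theorem concerns Lipschitz objectives without flat spots on a convex body. It says that, for fixed Lipschitz constant, diameter and accuracy, the expected number of iterations of pure adaptive search grows at most linearly with the dimension. A linear bound had been obtained earlier for convex programs [8]. The proof in [15] identifies the search with the records of an independent sample, models these by a nonhomogeneous Poisson process, and estimates the volume of a level set through auxiliary cones and balls. Later work [5,6,11] replaces the records by independent exponential increments of log-volume.

We work with the sampled points themselves. Each point that misses the target contributes one factor to the density of the run, namely the reciprocal of the volume of its own level set. The product of these factors does not depend on their order. The probability of exactly $m$ misses is therefore proportional to $L^m/m!$ for a constant $L$, and $L$ is determined by the fact that probabilities sum to one. A single contraction of the feasible region then gives the theorem, with its original hypotheses and constants. The whole argument consists of Theorem 4.1 and Lemma 5.1 below.

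## 2 Pure Adaptive Search

The problem to be solved is

$$(P)\qquad \min_{x\in S} f(x),$$

where $S\subset\mathbf{R}^n$ is compact and convex with diameter at most $d$, and

$$|f(x)-f(x')|\le k\|x-x'\|\qquad\text{for all }x,x'\in S.$$

Uniform sampling presupposes that $S$ has positive volume. We write $\mu$ for the uniform probability measure on $S$. Let $y_*$ and $y^*$ be the least and greatest values of $f$, fix a minimizer $x_*$, and put

$$S(y)=\{x\in S: f(x)\le y\},\qquad p(y)=\mu(S(y)).$$

We say that $f$ has *no flat spots* if

$$\mu\{x\in S: f(x)=z\}=0\qquad\text{for every real }z. \tag{F}$$

In [15] this hypothesis is stated in terms of the derivative and used in the form (F), that is, as continuity of the distribution of objective values. For completeness we record that the stated version implies ours.

**Lemma 2.1** *If $f'(x)$ exists and is nonzero for almost all $x\in S$, then (F) holds.*

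**Proof:** See Appendix. ∎

Given a target value $y$, the algorithm runs as follows.

**Pure Adaptive Search (PAS)**

*Step 0.* Draw $X_1$ uniformly from $S$, and let $j=1$.

*Step 1.* If $f(X_j)\le y$, stop.

*Step 2.* Conditionally on $X_1,\dots,X_j$, draw $X_{j+1}$ uniformly from $S(f(X_j))$. Increase $j$ by one and go to Step 1.

Let $N^*(y)$ be the number of points drawn. Every region sampled contains $S(y)$, so the draws are well defined whenever $p(y)>0$.

## 3 A Comparison with Earlier Proofs

The theorem rests on two known facts, the identity $E(N^*(y))=1+\ln(1/p(y))$ and a lower bound on $p(y)$. Our contribution is a more direct proof of the identity. Nothing cited in this section is used later.

Zabinsky and Smith first prove that the values of PAS are distributed as the record values of independent uniform points, and then quote a theorem on records. For the mean alone, one could instead use the classical fact that the $i$th observation is a record with probability $1/i$ (see [1]), but the identification with records is still required. Bulger and Wood [3] and Wood, Zabinsky and Kristinsdottir [14] treat the more general hesitant adaptive search, the latter by counting process theory. Recent work such as [7] quotes these results.

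The shortest published route that we know appears in the analysis of nested sampling and related methods [5,6,11]. Huber and Schott [6, Theorem 2.1 and Section 2.1] give a clear account. It has four steps:

1. Invert the volume function to show that the ratio of successive volumes is conditionally uniform.
2. Deduce that these ratios are independent.
3. Take logarithms to obtain exponential variables.
4. Invoke the theorem that the number of their partial sums in an interval is Poisson distributed.

A standard proof of the theorem in step 4 is itself an integration over ordered $m$-tuples (compare [9, Chapter 2]). We perform that integration directly on the points of the search. Steps 1–3 then disappear, and no theorem has to be invoked. The resulting constant does not even have to be computed from its defining integral.

The ingredients are classical. The product in equation (1) below is a form of the joint density of record values [1, Chapter 2]. Division by the $m!$ orderings is familiar from order statistics and from von Neumann's exponential sampler [12]. Close in spirit is Simonnet's combinatorial derivation [10] of the law of the iteration count for the last particle method, which allows ties. We know [3,10,14] only through their abstracts and the accounts in [7,13], and we claim no priority for symmetrization as a technique.

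The contraction in Lemma 5.1 is also not new. It occurs as one step of the longer volume argument in [15, Appendix]. Applying it directly to the target level set is standard in the analysis of the center of gravity method [2, proof of Theorem 2.1].

## 4 The Distribution of the Number of Iterations

We now compute the probability that the search misses the target exactly $m$ times.

**Theorem 4.1** *Suppose that (F) holds and that $p(y)>0$. Then*

$$P(N^*(y)=m+1)=p(y)\,\frac{(\ln(1/p(y)))^m}{m!}\qquad\text{for }m=0,1,2,\dots,$$

*and $E(N^*(y))=1+\ln(1/p(y))$.*

**Proof:** Write $N=N^*(y)$, $p=p(y)$ and $B=S\setminus S(y)$, and let

$$q(x)=\mu(S(f(x))),\qquad L=\int_B\frac{d\mu(x)}{q(x)}.$$

Since $q\ge p$ on $B$, the number $L$ is finite.

From a point $x\in B$, the next point has $\mu$-density $1/q(x)$ on $S(f(x))$, and so lands in $S(y)$ with probability $p/q(x)$. The first point has density $1$. Hence, for $m\ge1$,

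$$P(N=m+1)=\int_{f(x_1)\ge\cdots\ge f(x_m)>y}\frac{1}{q(x_1)}\cdots\frac{1}{q(x_{m-1})}\cdot\frac{p}{q(x_m)}\;d\mu(x_1)\cdots d\mu(x_m). \tag{1}$$

The integrand is symmetric in $x_1,\dots,x_m$, and its integral over all of $B^m$ is $pL^m$. By (F) and Fubini's theorem, ties $f(x_i)=f(x_j)$ with $i\ne j$ have measure zero. Each of the $m!$ orderings of the values therefore carries an equal share of that integral, and

$$P(N=m+1)=p\,\frac{L^m}{m!}. \tag{2}$$

This also holds for $m=0$, since $P(N=1)=p$.

Each draw succeeds with conditional probability at least $p$, so $P(N>m)\le(1-p)^m\to0$. Thus the probabilities (2) sum to one. This says that $pe^L=1$, or $L=\ln(1/p)$. Finally,

$$E(N)=1+\sum_{m\ge1}m\,p\,\frac{L^m}{m!}=1+Lpe^L=1+L.\qquad∎$$

## 5 Performance Bounds

It remains to bound $p(y)$ from below. This is the only step that uses the Lipschitz constant and the diameter.

**Lemma 5.1** *For problem (P) and $y_*<y\le y^*$,*

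$$p(y)\ge\left(\frac{y-y_*}{kd}\right)^n.$$

**Proof:** Let $t=(y-y_*)/(kd)$. Since $y^*-y_*\le kd$, we have $0<t\le1$. For $x\in S$, the point $x_*+t(x-x_*)$ lies in $S$ by convexity, and its value is at most $y_*+ktd=y$. So $S(y)$ contains a copy of $S$ scaled by $t$, and $p(y)\ge t^n$. ∎

Combining the lemma with Theorem 4.1 gives the theorem of Zabinsky and Smith.

**Theorem 5.2** *Let $S\subset\mathbf{R}^n$ be compact and convex, with positive volume and diameter at most $d$. Let $f$ have Lipschitz constant at most $k$ and satisfy (F), as it does when $f'\ne0$ almost everywhere. Then*

$$E(N^*(y))\le 1+n\ln\frac{kd}{y-y_*}\qquad\text{for }y_*\le y\le y^*,$$

*where the right side is read as $+\infty$ at $y=y_*$.*

**Proof:** We may assume $y>y_*$. Then $p(y)>0$ by Lemma 5.1, so Theorem 4.1 applies, and

$$E(N^*(y))=1+\ln\frac1{p(y)}\le1+n\ln\frac{kd}{y-y_*}.\qquad∎$$

Nothing is lost by the shorter argument. Theorem 4.1 recovers the exact distribution in [15, Corollary 5.1], and the bound of Theorem 5.2 is attained in every dimension. To see this, take $f(x)=k\|x\|$ on the convex sector

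$$S=\{x:\|x\|\le d,\ \langle x,e\rangle\ge\|x\|\cos(\pi/6)\},$$

where $e$ is a unit vector. Two nonzero points of $S$ with norms $a\le b$ make an angle of at most $\pi/3$, so their squared distance is at most $a^2+b^2-ab\le b^2$. The diameter is thus $d$. For $0<y\le kd$ we have $S(y)=(y/(kd))S$, so equality holds throughout.

The hypothesis (F) cannot simply be dropped for this algorithm. Take $S=[0,1]$, $f(x)=\min(x,1/10)$, $k=d=1$ and $y=1/20$. The search samples all of $S$ until it first falls below $1/10$, which gives $E(N^*(y))\ge10>1+\ln20$. Walter [13] gives the law of the count when ties are allowed, under both strict and weak improvement.

As in [15], the bound counts iterations only. It says nothing about the cost of drawing a uniform point from a level set.

## Appendix

The following fact is standard (see [4, Section 3.1]). It serves only to reconcile the two ways of saying "no flat spots," and the Poisson-process proofs need it equally.

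**Lemma 2.1** *If $f'(x)$ exists and is nonzero for almost all $x\in S$, then (F) holds.*

**Proof:** Fix $z$. For $i=1,\dots,n$, let $E_i$ be the set of interior points of $S$ at which $f=z$ and the $i$th partial derivative exists and is nonzero. This is a Borel set, because $f$ is continuous.

On any line parallel to the $i$th axis, every point of $E_i$ is isolated from the other points of $E_i$ on that line. The line therefore meets $E_i$ in a countable set, and $\mu(E_i)=0$ by Fubini's theorem.

The boundary of the convex set $S$ has measure zero. By hypothesis, then, the sets $E_1,\dots,E_n$ cover $\{x\in S:f(x)=z\}$ up to a set of measure zero, and (F) follows. ∎
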